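\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Learning Quantum States From Untrusted Batches:\\ Optimal Error, One Copy at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quantum version of Qiao and Valiant's problem of learning from untrusted batches. Many suppliers each provide $k$ copies of an unknown $d$-dimensional state $\rho$, except that an $\eps$ fraction of them provide arbitrary, possibly entangled, states. Existing methods that benefit from the batches either take exponential time or lose a factor polynomial in $d$.

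We give a polynomial-time algorithm with the optimal trace-norm error $O(\eps/\sqrt k)$. It measures one copy at a time. We build on the observation of Chen, Li and Moitra that a filter can use the solution of a semidefinite program without rounding it. Here that solution becomes the covariance of a random Hamiltonian, and the filter is simulated by reweighting measurement outcomes. The same method gives constant-factor agnostic tomography of product mixed states in Bures distance, for every local dimension. Our measurements are adaptive, and we show that this is necessary: for large $d$, nonadaptive single-copy measurements need $d^{\Omega(\sqrt k)}$ batches.
\end{abstract}

\section{Introduction}

This paper is about \emph{learning a quantum state from untrusted batches}. There is an unknown state $\rho$ on $\C^d$, and we receive $N$ batches of $k$ qudits. A good batch is in the state $\rho_i^{\otimes k}$, where $\norm{\rho_i-\rho}_1\le\omega$. An $\eps$ fraction of the batches are prepared by an adversary. We must estimate $\rho$ in trace norm. For diagonal states this is the problem of Qiao and Valiant \cite{QV18}.

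A batch might be the output of one device in a network, or of one run of an experiment between calibrations. Most runs are nearly correct, but a failed run need not produce independent copies of anything. Pooling all the copies gives error $O(\omega+\eps)$. We would like to do better by using the fact that failures affect whole batches. Three things matter:
\begin{description}[itemsep=0pt]
\item[Error] Even for diagonal states, $\Omega(\omega+\eps/\sqrt k)$ is unavoidable \cite{QV18}.
\item[Time] The running time, and so the number of batches, should be polynomial in $d$, $k$ and $1/\eps$.
\item[Measurements] Ideally the learner never performs a joint operation on two copies.
\end{description}

Known tools do not meet these goals together. When $\omega=0$, quantum hypothesis selection \cite{BO21} over a net of states gives error $O(\eps/\sqrt k)$, but it uses entangled measurements and time exponential in $d$. One can instead measure each copy in a random basis \cite{HKP20} and run a classical robust mean estimator on the results. This controls the Frobenius norm, and passing to the trace norm costs $\sqrt d$, so nothing is gained once $d\ge k$.

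The closest result is due to Arulandu, Diakonikolas, Kane and Li \cite{ADKL25}, who single out efficient agnostic tomography of mixed states as a central open problem. They learn a product of mixed \emph{qubits} to trace distance $O(\eps\log(1/\eps))$ from copies of a state that is $\eps$-close to it. For independent batches with $d=2$ and $\omega=0$, this gives error $O(\eps\log(1/\eps)/\sqrt k)$. Their reduction to classical robust statistics starts from the fact that three fixed measurements determine a qubit up to a constant factor in trace norm. No constant number of measurements does this in high dimension.

Is there an efficient algorithm that gets the full benefit of the batches in every dimension? We have not seen the batch question posed for quantum states, and we know of no efficient method that improves on $\eps$ by more than a constant factor when $d\gg k$. We show that the answer is yes.

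\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:informal}
There is a $\mathrm{poly}(d,k,1/\eps)$-time algorithm which measures one copy at a time and estimates $\rho$ from $\eps$-corrupted batches to trace-norm error
\[O\big(\omega+\eps/\sqrt k\big).\]
If the batches are instead independent copies of any state within trace distance $\eps$ of $\rho^{\otimes k}$, the error is $O(\eps\sqrt{\log(1/\eps)/k})$.
\end{theorem}

The first bound is optimal up to a constant. It holds even if the bad batches are entangled with each other and with the good ones. The method also applies to product states with unequal factors.

\begin{theorem}[Informal, see Theorem~\ref{thm:product}]\label{thm:informalproduct}
Given copies of an $n$-qudit state within Bures distance $\eps$ of a product mixed state, one can find a product state within Bures distance $O(\eps)$ of it, in time $\mathrm{poly}(n,d,1/\eps)$ and with single-qudit measurements.
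\end{theorem}

To our knowledge this is the first efficient agnostic guarantee for product mixed states that does not degrade with $d$. If the promise and the error are both measured in trace distance it gives only $O(\sqrt\eps)$, so for qubits it is incomparable with \cite{ADKL25}.

Finally, no reduction that first measures the copies separately and then calls a classical algorithm can prove Theorem~\ref{thm:informal}.

\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]
For $d\ge(2ek)^4$, nonadaptive single-copy measurements need $\Omega(d^{r/4})$ batches to achieve error below $\eps/(2r)$.
\end{theorem}

Without corruptions, by contrast, adaptivity does not help single-copy tomography in trace norm \cite{CHLLS23}. We do not achieve optimal sample complexity. For independent batches we use $\widetilde O(d^4k^4/\eps^2)$ of them, while the lower bound that follows from \cite{CHLLS23} is $\Omega(d^3/\eps^2)$.

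\subsection{High-Level Argument}

For this overview let $\omega=0$, and let each batch be in the state $\sigma=(1-\eps)\rho^{\otimes k}+\eps\beta$.

\paragraph{Filtering Without Rounding}
A classical filter looks for a test along which the data vary too much, and downweights the batches responsible. Jain and Orlitsky \cite{JO20} showed that one should first subtract the variance that independent samples would have anyway. They found a test by rounding a semidefinite program. Chen, Li and Moitra \cite{CLM20b} observed that no actual test is needed. One can maximize the corrected variance over a convex set of matrices $\Sigma$, and score each batch by its contribution to the optimum.

We follow their plan. Our tests are observables $H$ with $\norm H\le1$, and we relax them to Gaussian random matrices $H\sim\calN(0,\Sigma)$ with $\E H^2\preceq I$. The corrected variance is the covariance of the outcomes of $H$ on two different copies in a batch.

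\paragraph{Scores Are Observables}
Let $\bar H$ be the average of $H$ over copies, centered at the current estimate. The score $\tau=\E\bar H^2$ is now an operator. Measuring it requires an entangled measurement, and the scores of different rounds do not commute. So there is no list of weights to maintain. In its place we keep an operator $W$, a product of factors close to $I-\tau/(2k)$, and study the filtered state $W\sigma W^\dagger$.

\paragraph{A Virtual Filter}
We never apply $W$. To first order, $I-\tau/(2k)$ equals $\E\exp(i\bar H/\sqrt k)$, which is an average of tensor powers of one-copy unitaries. Such averages are closed under multiplication. Hence after any number of rounds, $W^\dagger W$ is still an average of tensor powers. A tensor power of a unitary can be measured copy by copy, and the result has modulus one. We use it as a weight on the batch.

\paragraph{Holding Out Half of Each Batch}
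The filter distorts the good batches by a constant amount, far more than we can afford. We therefore let it act on only half of the copies, and estimate from the other half. In a good batch the halves are independent, so this introduces no bias.

The danger is that filtering could pull the two halves of a bad batch apart, so that variance seen in one half can no longer be removed by filtering the other. Lemma~\ref{lem:transfer} rules this out. The reason is that each one-copy unitary stays within $O(1/\sqrt k)$ of the identity in mean square for the whole run.

\paragraph{Combining the Pieces}
While the corrected variance exceeds a large multiple of $\eps/k$, a round removes a large multiple of $\eps/k^2$ of bad mass and about $1/k^2$ of good mass. There is only $\eps$ bad mass, so the process stops with most of the good mass intact. At that point Cauchy--Schwarz bounds the error by $O(\sqrt{\eps\cdot\eps/k})$.

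\subsection{Related Work}

Efficient algorithms for the classical problem were developed in \cite{CLM20a,JO20,CLM20b,JO21}. Filtering originates in \cite{DKK16}. Convex sets of test matrices were used for other robust estimation problems in \cite{BDLS17,SCV18}. For Gaussians, \cite{DKK18} showed that the usual $\sqrt{\log(1/\eps)}$ loss can be avoided when the adversary only adds points.

Agnostic tomography of pure product states was studied in \cite{BBK25}. Aliakbarpour, Braverman, Chia and Liu \cite{ABCL25} consider an adversary who alters measurement outcomes. That is a different model: our adversary prepares states before we measure.

Several ingredients are borrowed. The constraint $\E H^2\preceq I$ is that of the noncommutative Grothendieck relaxation \cite{NRV13}, although we use neither that inequality nor its rounding. Writing a two-body exponential as a Gaussian average of one-body evolutions is the Hubbard--Stratonovich transformation \cite{Hub59}. Randomized evolutions have been used to simulate spectral filters, for example in \cite{ZSY21}. Our reduction to independent batches uses the entropy method of \cite{BH13}; see \cite{FKMO24} for reductions of this kind in learning. Our lower bound uses moment matching under a random change of basis, as does the lower bound for nonadaptive qubit measurements in \cite{ADKL25}.

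\paragraph{Roadmap}
Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:sdp} the relaxation. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:product} treats product states and Section~\ref{sec:lower} gives the lower bound. The appendices prove three deferred lemmas.

\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $\norm\cdot$, $\norm\cdot_1$ and $\norm\cdot_F$ are the operator, trace and Frobenius norms. $\tr_2$ traces out the second of two copies.
\item $C$ and the constants in $O(\cdot)$ are absolute, and may change from line to line. We assume that $\eps$ is smaller than a suitable absolute constant.
\item We assume $k=2m$ with $m\ge2$. If $k$ is odd we discard a copy. If $k\le3$, ordinary tomography of the pooled copies already has the claimed error.
\item $A$ and $B$ are the first and last $m$ copies of a batch. For a one-copy operator $H$, let $H^{(j)}$ be $H$ acting on copy $j$, and let $H_A=\frac1m\sum_{j\in A}H^{(j)}$. Define $H_B$ likewise.
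\item We treat Gaussian sampling, matrix functions and semidefinite programming as exact. Inverse-polynomial precision suffices everywhere.
\end{itemize}

\subsection{The Generative Model}

\begin{definition}\label{def:batches}
A state on $N$ registers, each a copy of $(\C^d)^{\otimes k}$, is an \emph{$(\eps,\omega)$-corrupted set of batches from $\rho$} if some set $S_G$ of at least $(1-\eps)N$ registers has reduced state $\bigotimes_{i\in S_G}\rho_i^{\otimes k}$, with $\norm{\rho_i-\rho}_1\le\omega$ for all $i\in S_G$.
\end{definition}

The learner knows $\eps$ and $\omega$, and may measure the registers in any order. Most of our analysis concerns independent batches from one of the following sources.

\begin{definition}\label{def:source}
Let $\sigma$ be a state on $(\C^d)^{\otimes k}$.
\begin{itemize}[itemsep=0pt]
\item $\sigma$ is \emph{$(\eps,\omega)$-contaminated} if $\sigma=(1-\eps)\gamma+\eps\beta$, where $\beta$ is any state and $\gamma=\E_{\rho'}[\rho'^{\otimes k}]$ for a random state $\rho'$ with $\norm{\rho'-\rho}_1\le\omega$. In this case set $L=1$.
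\item $\sigma$ is \emph{$\eps$-perturbed} if $\frac12\norm{\sigma-\gamma}_1\le\eps$, where $\gamma=\rho^{\otimes k}$. In this case set $\omega=0$, $\rho'=\rho$ and $L=\ln(1/\eps)$.
\end{itemize}
In both cases let $\theta=\omega^2+\eps L/k$.
\end{definition}

The learner labels the copies in each batch in a random order, so we may assume that $\sigma$ is invariant under permutations of the copies. Then
\begin{equation}\label{eq:decomp}
\sigma-\gamma=\beta_+-\beta_-,\qquad \beta_\pm\succeq0,\qquad\tr\beta_\pm\le\eps,
\end{equation}
with $\beta_\pm$ permutation invariant. For a contaminated source take $\beta_+=\eps\beta$ and $\beta_-=\eps\gamma$. For a perturbed source take the positive and negative parts of $\sigma-\gamma$.

The following reduction is proved in Appendix~\ref{app:iid}.

\begin{lemma}\label{lem:iid}
Suppose an algorithm measures $n$ independent batches one after another, and estimates $\rho$ to a given error with probability $1-\delta$ for every $(2\eps,\omega)$-contaminated source. Then polynomially many runs of it achieve that error with probability $1-2\delta$ on every $(\eps,\omega)$-corrupted set of $N\ge\mathrm{poly}(n,k,\log d,1/\delta)$ batches.
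\end{lemma}

\subsection{Elementary Facts}

A \emph{Gaussian matrix} is a finite sum $H=\sum_ag_aH_a$, where the $H_a$ are Hermitian and the $g_a$ are independent standard Gaussians.

\begin{fact}\label{fact:gauss}
Let $H$ be a Gaussian matrix of any size with $\E H^2\preceq I$, and let $\Delta$ be Hermitian. Then
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\E(\tr\Delta H)^2\le\norm\Delta_1^2$;
\item $\E(H-\tr(\Delta H)I)^2\preceq(1+\norm\Delta_1)^2I$;
\item $\E H^{2q}\preceq(2q-1)!!\,I$ for all integers $q\ge1$.
\end{enumerate}
\end{fact}

\begin{proof}
For a unit vector $u$ we have $\E\ip{u,Hu}^2\le\E\norm{Hu}^2\le1$. Part (a) follows by diagonalizing $\Delta$ and using the triangle inequality in $L^2$. The same inequality applied to $Hu-\tr(\Delta H)u$ gives (b).

For (c), Wick's formula writes $\E H^{2q}$ as a sum over $(2q-1)!!$ pairings. The term for a pairing is the sum of $H_{a_1}\cdots H_{a_{2q}}$ over indices that agree on each pair. The map $V=\sum_a|a\rangle\otimes H_a$ is a contraction, because $V^\dagger V=\E H^2$. Give each pair its own index register. Reading from right to left, apply $V$ at the first member of a pair and $V^\dagger$ at the second. This expresses the term as a product of contractions.
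\end{proof}

\begin{fact}\label{fact:halves}
For Hermitian $H$ we have $(H_A)^2\preceq(H^2)_A$. If $\beta\succeq0$ is permutation invariant, then
\[\tr\big(\beta(H_A-H_B)^2\big)\le\tfrac4m\tr\big(\beta(H^{(1)})^2\big).\]
\end{fact}

\begin{proof}
The $H^{(j)}$ commute, so the first claim is Jensen's inequality. Let $x=\tr(\beta(H^{(1)})^2)$ and $y=\tr(\beta H^{(1)}H^{(2)})$. Expanding the square gives $\frac2m(x-y)$, and $|y|\le x$.
\end{proof}

\section{SDP for Finding the Largest Two-Copy Correlation}\label{sec:sdp}

Fix an orthonormal basis $E_1,\dots,E_{d^2}$ of the Hermitian matrices. For a real $d^2\times d^2$ matrix $\Sigma\succeq0$, write $H\sim\calN(0,\Sigma)$ for the Gaussian matrix whose coordinates have covariance $\Sigma$.

\begin{definition}
Let $\calK$ be the set of $\Sigma\succeq0$ for which $H\sim\calN(0,\Sigma)$ satisfies
\[\E H^2=\sum_{j,l}\Sigma_{jl}E_jE_l\preceq I.\]
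\end{definition}

If $\norm{H_0}\le1$ and $g$ is a standard Gaussian, then the covariance of $gH_0$ lies in $\calK$. So $\calK$ is a relaxation of the set of tests dual to the trace norm.

\begin{definition}\label{def:skew}
Let $\hat M$ be a Hermitian operator on two copies that is invariant under exchanging them. Put $\hat p=\tr\hat M$ and $\hat\rho=\tr_2\hat M/\hat p$, and for Hermitian $H$ put $\hat H=H-\tr(\hat\rho H)I$. Define
\[Q(\Sigma)=\E_{H\sim\calN(0,\Sigma)}\tr\big(\hat M(\hat H\otimes\hat H)\big),\qquad \lambda=\max_{\Sigma\in\calK}Q(\Sigma).\]
We call $\lambda\ge0$ the \emph{skewness} of $\hat M$.
\end{definition}

The function $Q$ is linear, and $\tr\Sigma\le d$ on $\calK$. So $\lambda$ and a maximizer are given by a bounded semidefinite program of size $\mathrm{poly}(d)$. The maximizer may have any rank, and we use it as it is.

\section{Filtering Algorithm and Analysis}\label{sec:main}

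\begin{theorem}\label{thm:main}
Given $O(d^4k^4\eps^{-2}\log(dk/\delta))$ independent batches from a contaminated or perturbed source, \textsc{LearnState} outputs $\hat\rho$ such that, with probability at least $1-\delta$,
\[\norm{\hat\rho-\rho}_1\le O\big(\omega+\eps\sqrt{L/k}\big).\]
It runs in polynomial time and uses only measurements of single copies in orthonormal bases. The error $O(\omega+\eps/\sqrt k)$ is also achievable in this way from any $(\eps,\omega)$-corrupted set of $N\ge\mathrm{poly}(d,k,1/\eps,1/\delta)$ batches.
\end{theorem}

The output is Hermitian with trace one. Replacing it by the nearest state at most doubles the error.

We define the filter in Section~\ref{sec:filter} and the algorithm in Section~\ref{sec:spec}. Section~\ref{sec:condition} states the condition that the analysis maintains. Section~\ref{sec:geometric} shows that small skewness implies small error, and Section~\ref{sec:progress} shows that large skewness leads to progress.

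\subsection{The Virtual Filter}\label{sec:filter}

\begin{definition}
Let $G_1,\dots,G_t$ be independent $d\times d$ Gaussian matrices with $\E G_s^2\preceq9I$. They define a \emph{filter of length $t$}, namely
\[W=F_t\cdots F_1,\qquad F_s=\E\exp\big(i(G_s)_A/\sqrt k\big).\]
\end{definition}

A filter is a contraction and acts only on $A$. By independence,
\begin{equation}\label{eq:power}
W=\E\,U^{\otimes m},\qquad U=U_t\cdots U_1,\qquad U_s=\exp\Big(\frac{iG_s}{m\sqrt k}\Big).
\end{equation}
The algorithm stores only the covariances of the $G_s$, from which it can sample $U$.

\begin{lemma}\label{lem:step}
Let $W'$ be the filter obtained by appending $G$ to $W$, and let $\tau=\E(G_A)^2$. For every Hermitian $X$,
\[\tr(WXW^\dagger)-\tr(W'XW'^\dagger)=\tfrac1k\tr(WXW^\dagger\tau)+O(\norm X_1/k^2).\]
\end{lemma}

\begin{proof}
Since $G$ and $-G$ have the same law, the new factor is $F=\E\cos(G_A/\sqrt k)$. Fact~\ref{fact:halves} gives $\tau\preceq9I$, and then Fact~\ref{fact:gauss}(c) gives $\E(G_A)^4\preceq243I$. As $0\le\cos x-1+x^2/2\le x^4/24$, we get $\norm{F-I+\tau/(2k)}=O(1/k^2)$. Hence $\norm{F^\dagger F-I+\tau/k}=O(1/k^2)$.
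\end{proof}

The next lemma is where we deal with noncommutativity. It says that the two halves of a batch still agree after filtering, whatever the state of the batch.

\begin{lemma}[The halves agree]\label{lem:transfer}
Let $W$ be a filter of length at most $mk$, let $\beta\succeq0$ be permutation invariant, and let $H\sim\calN(0,\Sigma)$ with $\Sigma\in\calK$. Then
\[\E_H\tr\big(W\beta W^\dagger(H_A-H_B)^2\big)\le\frac{128}k\tr\beta.\]
\end{lemma}

\begin{proof}
Take $U$ as in \eqref{eq:power}, independent of $H$. We have $\E U_s=\E\cos(G_s/(m\sqrt k))$, so $\norm{I-\E U_s}\le9/(2m^2k)$. Since $\E U$ is a product of at most $mk$ such contractions, $\norm{I-\E U}\le9/(2m)$. Therefore
\begin{equation}\label{eq:near}
\E(U-I)^\dagger(U-I)=2I-\E U-\E U^\dagger\preceq\tfrac9mI.
\end{equation}
Consider the Hermitian matrix
\[D=U^\dagger HU-H=U^\dagger\big(H(U-I)-(U-I)H\big).\]
Let $u$ be a unit vector. Averaging first over $H$ and then using \eqref{eq:near} gives $\E\norm{H(U-I)u}^2\le9/m$. Averaging in the other order gives $\E\norm{(U-I)Hu}^2\le9/m$. Hence $\E D^2\preceq\frac{36}mI$.

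Now $H_AU^{\otimes m}=U^{\otimes m}(H_A+D_A)$, and $H_B$ commutes with $W$. So
\[(H_A-H_B)W\beta^{1/2}=W(H_A-H_B)\beta^{1/2}+\E_U\big[U^{\otimes m}D_A\big]\beta^{1/2}.\]
We bound the mean squared Frobenius norm of each term on the right. For the first it is at most $\frac4m\tr\beta$, by Fact~\ref{fact:halves}. For the second, Jensen's inequality and Fact~\ref{fact:halves} bound it by $\E\tr(\beta(D^2)_A)\le\frac{36}m\tr\beta$. The triangle inequality gives the bound $\frac{(2+6)^2}m\tr\beta$.
\end{proof}

\subsection{Algorithm Specification}\label{sec:spec}

Given a filter $W$ and a permutation-invariant $X$, let $M_X$ be the reduction of $WXW^\dagger$ to two copies in $B$. The following routine estimates $M_\sigma$.

\medskip\noindent\textbf{\textsc{Estimate}$(W)$.} Average the following over $n_0=Cd^4k^2\eps^{-2}\log(dk/\delta)$ fresh batches.
\begin{enumerate}[itemsep=0pt]
\item Draw independent $U,U'$ as in \eqref{eq:power}. Measure each copy in $A$ in an eigenbasis of the unitary $U'^\dagger U$. Let $z$ be the product of the $m$ eigenvalues observed.
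\item Measure two copies in $B$ in independent Haar-random bases, obtaining vectors $v_1,v_2$. Let $Y_j=(d+1)v_jv_j^\dagger-I$.
\item Record $\mathrm{Re}(z)\cdot\frac12(Y_1\otimes Y_2+Y_2\otimes Y_1)$.
\end{enumerate}

The main algorithm uses a large absolute constant $C_1$. Until the last paragraph of this section, the constants $C$ do not depend on it.

\medskip\noindent\textbf{\textsc{LearnState}.} Start with $W=I$, and repeat for at most $mk+1$ rounds.
\begin{enumerate}[itemsep=0pt]
\item Let $\hat M=\textsc{Estimate}(W)$. Compute $\hat\rho$, $\lambda$ and a maximizer $\Sigma$ as in Definition~\ref{def:skew}.
\item If $\lambda\le C_1\theta$, output $\hat\rho$ and stop.
\item Otherwise append to $W$ the Gaussian matrix $\hat H=H-\tr(\hat\rho H)I$, where $H\sim\calN(0,\Sigma)$.
\end{enumerate}

\subsection{Deterministic Condition}\label{sec:condition}

\begin{definition}\label{def:regular}
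Let $\xi=\eps/k$. A round is \emph{regular} if
\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item $W$ is a filter of length at most $mk$;
\item the surviving good mass $p=\tr(W\gamma W^\dagger)$ is at least $3/4$;
\item $|\tr((\hat M-M_\sigma)(H\otimes H'))|\le\frac\xi d\norm H_F\norm{H'}_F$ for all Hermitian $H,H'$.
\end{enumerate}
\end{definition}

We will establish (I) and (II) by induction. Condition (III) is handled in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, Condition (III) holds in every round.
\end{lemma}

Taking $H'=I$ in (III) shows that $|\hat p-\tr M_\sigma|\le\xi$ and $\norm{\tr_2(\hat M-M_\sigma)}_1\le\xi$. Also $|\tr M_\sigma-p|\le\eps$ by \eqref{eq:decomp}. So in a regular round
\begin{equation}\label{eq:basic}
\tfrac12\le\hat p\le2,\qquad\norm{\hat\rho}_1\le2.
\end{equation}
By Fact~\ref{fact:gauss}(b), the matrix appended in such a round satisfies $\E\hat H^2\preceq9I$, as a filter requires.

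\subsection{Key Geometric Lemma}\label{sec:geometric}

\begin{lemma}[Small skewness implies small error]\label{lem:sound}
In a regular round, $e=\norm{\hat\rho-\rho}_1$ satisfies
\[e\le C\big(\omega+\sqrt{\eps(\lambda+\theta)}\big).\]
\end{lemma}

We first set up notation that the next subsection will also use. Fix a regular round and a Hermitian $H$. Put
\[H^\circ=H-\tr(\rho H)I,\qquad h=\tr((\hat\rho-\rho)H),\qquad\text{so that}\quad H^\circ=\hat H+hI.\]
The observables $H^\circ_A$ and $H^\circ_B$ commute. Let $P_X$ be the unnormalized law of their outcomes $(a,b)$ on $WXW^\dagger$. It is linear in $X$ and nonnegative when $X\succeq0$. Let
\[P_\sigma-P_\gamma=\nu_+-\nu_-\]
be the decomposition into positive and negative parts. From \eqref{eq:decomp} and $P_\sigma\ge0$ we get
\begin{equation}\label{eq:dom}
\nu_+\le P_{\beta_+},\qquad\nu_-\le P_{\beta_-},\qquad\nu_-\le P_\gamma.
\end{equation}
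In particular $\nu_\pm$ have mass at most $\eps$.

Because $W$ acts only on $A$, the reduction of $W\gamma W^\dagger$ to $B$ is
\begin{equation}\label{eq:holdout}
\E_{\rho'}\big[w(\rho')\rho'^{\otimes m}\big],\qquad\text{where }w(\rho')=\tr(W\rho'^{\otimes m}W^\dagger)\in[0,1].
\end{equation}

Now let $H\sim\calN(0,\Sigma)$ with $\Sigma\in\calK$. The measures above depend on $H$, and $\E$ averages over $H$. Fact~\ref{fact:gauss}(a) and \eqref{eq:holdout} give
\begin{equation}\label{eq:good}
\E h^2\le e^2,\qquad0\le\E\tr(M_\gamma(H^\circ\otimes H^\circ))\le\omega^2,\qquad\E\!\int b^2dP_\gamma\le\omega^2+\tfrac1m.
\end{equation}
Lemma~\ref{lem:transfer}, applied to $\beta_\pm$ and to $\gamma$, gives
\begin{equation}\label{eq:agree}
\E\!\int(a-b)^2d\nu_\pm\le\frac{128\eps}k,\qquad\E\!\int(a-b)^2dP_\gamma\le\frac{128}k.
\end{equation}

\begin{lemma}\label{lem:tail}
$\E\int b^2d\nu_-\le C\theta$.
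\end{lemma}

For a contaminated source this follows from \eqref{eq:good}, since $\nu_-\le\eps P_\gamma$. The perturbed case is proved in Appendix~\ref{app:tail}. It is the only place where the two sources differ.

The next lemma shows that $Q$ measures the second moment of the excess mass, $R(\Sigma)=\E\int b^2d\nu_+$.

\begin{lemma}\label{lem:excess}
In a regular round, every $\Sigma\in\calK$ satisfies
\[\tfrac12Q(\Sigma)-C\theta\le R(\Sigma)\le\lambda+2e^2+C\theta.\]
\end{lemma}

\begin{proof}
Let $X=\sigma-\gamma$. The operator $WXW^\dagger$ is invariant under permutations of $B$. Expanding $(H^\circ_B)^2$ therefore gives
\[\int b^2\,d(\nu_+-\nu_-)=\big(1-\tfrac1m\big)\tr\big(M_X(H^\circ\otimes H^\circ)\big)+\tfrac1m\tr\big(M_X((H^\circ)^2\otimes I)\big).\]
Take expectations. The last term is $O(\eps/k)$, because $\norm{M_X}_1\le2\eps$ and $\E(H^\circ)^2\preceq4I$. In the other term on the right, replacing $M_X$ by $M_\sigma$ costs at most $\omega^2$ by \eqref{eq:good}. Replacing $M_\sigma$ by $\hat M$ costs at most $\frac\xi d\E\norm{H^\circ}_F^2\le4\xi$ by (III).

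Since $\tr(\hat M(\hat H\otimes I))=\tr(\hat M(I\otimes\hat H))=0$, we have $\tr(\hat M(H^\circ\otimes H^\circ))=\tr(\hat M(\hat H\otimes\hat H))+\hat ph^2$. Together with Lemma~\ref{lem:tail}, this yields
\[\Big|R(\Sigma)-\big(1-\tfrac1m\big)\big(Q(\Sigma)+\hat p\,\E h^2\big)\Big|\le C\theta.\]
The upper bound follows from \eqref{eq:basic} and \eqref{eq:good}. The lower bound follows from $m\ge2$ if $Q(\Sigma)\ge0$, and from $R(\Sigma)\ge0$ otherwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Choose a Hermitian $H$ with $\norm H\le1$ and $h=e$. Lemmas~\ref{lem:tail} and~\ref{lem:excess}, applied to the Gaussian matrix $gH$, bound $\int b^2d\nu_\pm$ for this fixed $H$. By \eqref{eq:holdout}, $|\int b\,dP_\gamma|\le\omega$. Using (III) and then Cauchy--Schwarz,
\begin{align*}
\hat pe=\tr\big(\hat M(H^\circ\otimes I)\big)&\le2\xi+\int b\,dP_\gamma+\int|b|\,d\nu_++\int|b|\,d\nu_-\\
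&\le2\xi+\omega+\sqrt{\eps(\lambda+2e^2+C\theta)}+\sqrt{C\eps\theta}.
\end{align*}
We have $\hat p\ge1/2$ and $\xi\le\sqrt{\eps\theta}$. For small $\eps$, the term $\sqrt{2\eps}\,e$ can be absorbed into the left side.
\end{proof}

\subsection{Analyzing the Filter}\label{sec:progress}

We track the good mass $p$ and the potential
\[\Phi=\tr\big(W(\sigma-\gamma)W^\dagger\big).\]
Initially $p=1$ and $\Phi=0$. By \eqref{eq:decomp}, $\Phi\ge-\eps$ at all times.

\begin{lemma}\label{lem:progress}
If $C_1$ is large enough, a regular round with $\lambda>C_1\theta$ changes $(\Phi,p)$ to $(\Phi',p')$, where
\[\Phi-\Phi'\ge\frac\lambda{10k},\qquad p-p'\le\frac Ck\Big(\omega^2+\frac1k+\eps\lambda\Big).\]
\end{lemma}

\begin{proof}
Let $H\sim\calN(0,\Sigma)$ for the maximizer $\Sigma$. The outcome of $\hat H_A$ is $a-h$, so Lemma~\ref{lem:step} gives
\[k(\Phi-\Phi')=\E\!\int(a-h)^2d\nu_+-\E\!\int(a-h)^2d\nu_-+O(\eps/k).\]
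We use the pointwise bounds
\begin{equation}\label{eq:pointwise}
\tfrac13b^2-h^2-(a-b)^2\le(a-h)^2\le3\big(b^2+h^2+(a-b)^2\big).
\end{equation}
Apply the lower bound to $\nu_+$ and the upper bound to $\nu_-$. By \eqref{eq:good}, \eqref{eq:agree} and Lemmas~\ref{lem:tail} and~\ref{lem:excess},
\[k(\Phi-\Phi')\ge\tfrac13R(\Sigma)-C(\theta+\eps e^2)\ge\tfrac16\lambda-C(\theta+\eps e^2).\]
Lemma~\ref{lem:sound} gives $e^2\le C(\omega^2+\eps\lambda)$. So the right side is at least $\lambda/6-C\theta-C\eps^2\lambda$, which is at least $\lambda/10$ for large $C_1$ and small $\eps$.

For the good mass, Lemma~\ref{lem:step} and \eqref{eq:good}--\eqref{eq:pointwise} give
\[k(p-p')=\E\!\int(a-h)^2dP_\gamma+O(1/k)\le C\big(\omega^2+\tfrac1k+e^2\big).\]
The same bound on $e^2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the event of Lemma~\ref{lem:conc}. The first round is regular. Suppose that the first $t$ rounds are regular and do not stop, and let $\lambda_1,\dots,\lambda_t>C_1\theta$ be their skewnesses. Summing the first bound of Lemma~\ref{lem:progress} gives
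\[\frac1k\sum_{s\le t}\lambda_s\le10\eps,\qquad\text{and so}\qquad\frac tk\le\frac{10\eps}{C_1\theta}\le\frac{10k}{C_1}.\]
For $C_1\ge20$ this means $t\le mk$, which is (I) for the next round. Summing the second bound, and using $\omega^2+1/k\le\theta/\eps$, gives
\[1-p\le C\Big(\frac{10\eps}{C_1\theta}\cdot\frac\theta\eps+10\eps^2\Big)\le\frac14\]
for large $C_1$ and small $\eps$. This is (II). So every round is regular, and the algorithm stops within $mk+1\le k^2$ rounds.

When it stops, $\lambda\le C_1\theta$. Lemma~\ref{lem:sound} then bounds the error by $O(\omega+\sqrt{\eps\theta})=O(\omega+\eps\sqrt{L/k})$. It has used at most $k^2n_0$ batches, and all its computations involve matrices of size $\mathrm{poly}(d)$. The last claim of the theorem follows from Lemma~\ref{lem:iid}.
\end{proof}

\section{Agnostic Tomography of Product States}\label{sec:product}

The Bures distance $d_B$ is defined by $d_B(\sigma,\rho)^2=2-2\norm{\sqrt\sigma\sqrt\rho}_1$. We use the following standard properties.
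\begin{itemize}[itemsep=0pt]
\item $d_B$ is the least Euclidean distance between purifications (Uhlmann's theorem).
\item $d_B(\sigma,\rho)^2\le\norm{\sigma-\rho}_1$, and $d_B^2$ is subadditive over tensor products.
\item Some POVM has outcome distributions $p,q$ on $\sigma,\rho$ with $\sum_x(\sqrt{p_x}-\sqrt{q_x})^2=d_B(\sigma,\rho)^2$ \cite{FC95}.
\end{itemize}

\begin{theorem}\label{thm:product}
Let $\sigma$ be a state on $(\C^d)^{\otimes n}$ with $d_B(\sigma,\rho)\le\eps$ for some $\rho=\rho_1\otimes\dots\otimes\rho_n$. Given $\eps$, an algorithm using single-qudit measurements, and $\mathrm{poly}(n,d,1/\eps,\log(1/\delta))$ time and copies of $\sigma$, outputs a product state $\hat\rho$ with $d_B(\hat\rho,\rho)=O(\eps)$ with probability at least $1-\delta$.
\end{theorem}

The filter now acts on all sites. It has the form $W=\E U$ for a random product unitary $U$, and initially $W=I$. Let $\sigma'$ be the normalization of $W\sigma W^\dagger$, with one-site marginals $\sigma'_i$. A \emph{test} is a sum $H=\sum_iH_i$ of jointly Gaussian matrices, with $H_i$ acting on site $i$, such that $\Gamma_i:=\E H_i^2\preceq I$ for every $i$. Its value $V=\E\Var_{\sigma'}(H)$ is linear in the joint covariance. Let $\eta=\eps^2/n^4$, and let $C_2$ be a large constant. The algorithm repeats the following at most $1/\eta+1$ times.
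\begin{enumerate}[itemsep=0pt]
\item Estimate the one- and two-site marginals of $\sigma'$ to trace norm $\eps^2/(Cn^2)$. This gives states $\hat\sigma_i$ with $\sum_i\norm{\hat\sigma_i-\sigma'_i}_1\le\eps^2$. Since $\norm{\E H_i\otimes H_j}\le1$, it also gives the value of every test to within $\eps^2$.
\item Maximize the estimated value over tests with $\sum_i\tr(\hat\sigma_i\Gamma_i)\le2\eps^2$. This is a semidefinite program. If the optimum is at most $C_2\eps^2$, output $\bigotimes_i\hat\sigma_i$.
\item Otherwise let $\hat H=H-\sum_i\tr(\hat\sigma_iH_i)I$ for the optimal test. Replace $W$ by $FW$, where $F=\E\exp(i\sqrt\eta\,\hat H)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Take purifications $\psi_0$ of $\sigma$ and $\phi$ of $\rho$ with $\norm{\psi_0-\phi}\le\eps$, and let $\psi=W\psi_0$. We show by induction that $\norm{\psi-\phi}\le\eps$ in every round.

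\emph{Estimation.} Let $O$ be a product of at most two one-site observables of norm at most $1$. Then $\tr(W\sigma W^\dagger O)=\E\tr(\sigma U'^\dagger OU)$ for independent $U,U'$. The operator $U'^\dagger OU$ is a product of one-site contractions, all but two of which are unitary. Split these two into Hermitian and anti-Hermitian parts. This gives four products of normal contractions. Each can be measured site by site, with a result of modulus at most $1$. The normalization $\norm\psi^2$ is at least $1/2$. By Hoeffding's inequality, polynomially many copies make step 1 succeed in all rounds with probability $1-\delta$.

\emph{Comparing means.} Let $O$ be any observable, with means $x$ under $\sigma'$ and $y$ under $\rho$. Since $\ip{\phi,(O-y)\phi}=\ip{(O-x)\psi,\psi}=0$,
\[(x-y)\ip{\psi,\phi}=\ip{\psi-\phi,(O-y)\phi}+\ip{(O-x)\psi,\psi-\phi}.\]
We have $|\ip{\psi,\phi}|\ge1/2$ and $\norm\psi\le1$, so
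\begin{equation}\label{eq:means}
|x-y|\le2\eps\big(\Var_\rho(O)^{1/2}+\Var_{\sigma'}(O)^{1/2}\big).
\end{equation}

\emph{Progress.} For the test in step 3, let $\Gamma=\sum_i\Gamma_i$ and $\mu=\ip{\phi,\Gamma\phi}$. Feasibility gives $\ip{\psi,\Gamma\psi}\le3\eps^2$. Because $\rho$ is a product and $0\preceq\Gamma_i\preceq I$, we have $\norm{\Gamma\phi}^2\le\mu^2+\mu$. Hence
\[\mu\le|\ip{\phi-\psi,\Gamma\phi}|+|\ip{\psi,\Gamma\phi}|\le\eps(\mu+\sqrt\mu)+\eps\sqrt{3\mu},\]
so $\mu\le9\eps^2$. Using the product structure again, $\E\Var_\rho(H)\le\mu\le9\eps^2$.

Let $\tau=\E\hat H^2$, and note that $V\ge(C_2-1)\eps^2$. We have $\ip{\psi,\tau\psi}\ge\norm\psi^2V\ge V/2$. By Fact~\ref{fact:gauss}(a), the centering in $\hat H$ differs from the mean under $\sigma'$ by at most $\eps^2$ in $L^2$. So \eqref{eq:means} gives
\[\ip{\phi,\tau\phi}\le9\eps^2+2\eps^4+16\eps^2(9\eps^2+V)\le V/4.\]
Since $\tau\preceq4n^2I$, the argument of Lemma~\ref{lem:step} gives $F=I-\eta\tau/2+O(\eta^2n^4)$. Also $2\,\mathrm{Re}\ip{\psi-\phi,\tau\psi}\ge\ip{\psi,\tau\psi}-\ip{\phi,\tau\phi}$, because $\tau\succeq0$. For large $C_2$ we conclude that
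\[\norm{F\psi-\phi}^2-\norm{\psi-\phi}^2\le-\eta V/8+O(\eta^2n^4)\le-\eta\eps^2.\]
This proves the induction step, and shows that step 3 is executed at most $1/\eta$ times.

\emph{The output.} For each site take a POVM $\{\Pi_x\}$ that attains $d_B(\sigma'_i,\rho_i)$, with outcome distributions $p,q$. Omitting outcomes with $p_x+q_x=0$, set
\[T_i=\sum_x\frac{p_x-q_x}{p_x+q_x}\Pi_x,\qquad D_i=\sum_x\frac{(p_x-q_x)^2}{p_x+q_x}\ge d_B(\sigma'_i,\rho_i)^2.\]
Then $\norm{T_i}\le1$ and $\tr((\sigma'_i-\rho_i)T_i)=D_i$. The inequality $(\sum_xt_x\Pi_x)^2\preceq\sum_xt_x^2\Pi_x$ shows that $\tr(\sigma'_iT_i^2)$ and $\tr(\rho_iT_i^2)$ are at most $D_i$.

Let $T=\sum_iT_i$ and $D=\sum_iD_i$. If $D>\eps^2$, the test $g\eps T/\sqrt D$ is feasible in step 2, so at termination $\Var_{\sigma'}(T)\le(C_2+1)D$. Also $\Var_\rho(T)\le D$. Now \eqref{eq:means} gives $D\le O(\eps)\sqrt D$. Thus $D=O(\eps^2)$ in either case. By subadditivity, $\bigotimes_i\sigma'_i$ is within $O(\eps)$ of $\rho$ and within $\eps$ of the output.
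\end{proof}

\section{Adaptivity Is Necessary}\label{sec:lower}

Call a single-copy algorithm \emph{nonadaptive} if its measurements on a batch do not depend on outcomes from other batches. They may depend on its random coins and on earlier outcomes in the same batch.

\begin{theorem}\label{thm:lower}
Let $\eps\le1/2$, let $r\ge1$ be an integer, and let $d\ge(2ek)^4$ be even. A nonadaptive single-copy algorithm that has error less than $\eps/(2r)$ with probability $2/3$ on every $(\eps,0)$-contaminated source uses at least $d^{r/4}/3$ batches.
\end{theorem}

\begin{proof}
Let $\alpha=\eps/r$. Bernstein's inequality says that a polynomial $q$ of degree at most $r$ with $|q|\le1$ on $[-1,1]$ satisfies $|q'(x)|\le r/\sqrt{1-x^2}$. So the functional $q\mapsto(1-\eps)(q(\alpha)-q(0))$ has norm at most $2\eps$ on polynomials of degree at most $r$. It vanishes on constants. By the Hahn--Banach and Riesz theorems, it is integration against $\eps(\pi_0-\pi_1)$ for some probability measures $\pi_0,\pi_1$ on $[-1,1]$. Hence
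\[\mu_0=(1-\eps)\delta_0+\eps\pi_0\qquad\text{and}\qquad\mu_1=(1-\eps)\delta_\alpha+\eps\pi_1\]
have the same first $r$ moments.

Let $H$ have $d/2$ eigenvalues $+1$, $d/2$ eigenvalues $-1$, and a Haar-random eigenbasis. Put $\rho_x=(I+xH)/d$. The two sources $\int\rho_x^{\otimes k}d\mu_0(x)$ and $\int\rho_x^{\otimes k}d\mu_1(x)$ are $(\eps,0)$-contaminated. Their targets $\rho_0$ and $\rho_\alpha$ are at distance $\alpha$. So for every $H$, the algorithm's two transcript distributions are at total variation distance at least $1/3$.

Fix the coins, and refine every POVM to have rank one. The transcript of one batch then determines unit vectors $v_1,\dots,v_k$. Its density under $\rho_x^{\otimes k}$, relative to its law under $(I/d)^{\otimes k}$, is
\[\prod_{l=1}^k(1+xz_l)=\sum_{j=0}^kx^js_j(z),\qquad z_l=\ip{v_l,Hv_l},\]
where $s_j$ is the $j$th elementary symmetric polynomial. The reference law does not depend on $H$. For fixed $v_l$, the variable $(1+z_l)/2$ is $\mathrm{Beta}(d/2,d/2)$, so $\E z_l^{2j}\le(2j-1)!!/d^j\le(j/d)^j$. By H\"older's inequality,
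\[\E_H|s_j(z)|\le\binom kj(j/d)^{j/2}\le(ek/\sqrt d)^j\le(d^{-1/4}/2)^j.\]
The terms with $j\le r$ cancel between the two sources. So the expected total variation distance for one batch is at most $\sum_{j>r}(d^{-1/4}/2)^j\le d^{-r/4}$. Given $H$ and the coins, the transcripts of the $N$ batches are independent. Hence $Nd^{-r/4}\ge1/3$.
\end{proof}

\appendix

\section{Concentration}\label{app:conc}

We prove Lemma~\ref{lem:conc} from two known facts.

\begin{fact}[\cite{HKP20}]\label{fact:shadow}
Measure a state $\chi$ in a Haar-random basis, with outcome $v$, and let $Y=(d+1)vv^\dagger-I$. Then $\E Y=\chi$, and $\E(\tr YH)^2\le3\norm H_F^2$ for every traceless Hermitian $H$.
\end{fact}

\begin{fact}[Matrix Bernstein \cite{Tro12}]\label{fact:bernstein}
Let $Z$ be a random symmetric $D\times D$ matrix with $\norm Z\le R$ and $\norm{\E Z^2}\le v$. The average of $n$ independent copies of $Z$ differs from $\E Z$ by more than $u$ in operator norm with probability at most $2D\exp(-nu^2/(2v+4Ru/3))$.
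\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Condition on the earlier rounds. Given $U,U'$, the number $\mathrm{Re}(z)$ is the outcome of measuring the Hermitian part of $(U'^\dagger U)^{\otimes m}$. By \eqref{eq:power}, this observable has average $W^\dagger W$. The identity $\E Y=\chi$ is linear in $\chi$, so it can be applied to one part of a joint state. Hence the recorded operator has mean $M_\sigma$.

Let $y_j$ be the coordinate vector of $Y_j$. As a bilinear form on Hermitian matrices, the record is $Z=\frac12\mathrm{Re}(z)(y_1y_2^\top+y_2y_1^\top)$. We have $|z|=1$ and $\norm{y_j}^2=d^2+d-1\le2d^2$, so $\norm Z\le2d^2$. Fact~\ref{fact:shadow} and $\tr Y_j=1$ give $\E y_jy_j^\top\preceq8I$. Therefore
\[\E Z^2\preceq\tfrac12\E\big[\norm{y_2}^2y_1y_1^\top+\norm{y_1}^2y_2y_2^\top\big]\preceq16d^2I.\]
Condition (III) asks for error at most $u=\eps/(kd)$ in operator norm. By Fact~\ref{fact:bernstein} and the choice of $n_0$, it fails with probability at most $\delta/k^2$. There are at most $k^2$ rounds.
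\end{proof}

\section{Reduction to Independent Batches}\label{app:iid}

We use the von Neumann entropy $S$, the mutual information $I(\cdot:\cdot)$, and the quantum Pinsker inequality $\norm{\chi-\chi'}_1^2\le2D(\chi\|\chi')$.

\begin{proof}[Proof of Lemma~\ref{lem:iid}]
Let $\kappa=k\ln d$ and $J=\lceil8\kappa n^2/\delta^2\rceil$, and suppose $N\ge32Jn^3\kappa/\delta^2$. Put the registers in a uniformly random order and choose $r\in[J]$ uniformly. Run the algorithm $r$ times on consecutive blocks of $n$ registers, and return the last output. For the analysis, imagine that all $J$ runs take place.

Condition on the original indices of the first $j$ registers, and on the coins and outcomes involved in measuring them. Let $\sigma_j$ be the average of the conditional states of the remaining registers. This is the conditional state of the next register, and also of the last one. So $(\sigma_j)$ is a martingale, and for $j_0\le j$,
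\[\E D(\sigma_j\|\sigma_{j_0})=\E S(\sigma_{j_0})-\E S(\sigma_j).\]
In particular $\E S(\sigma_j)$ is nonincreasing, and it lies in $[0,\kappa]$. Take $j_0=(r-1)n$ and average over $r$. For each $0\le l<n$, Pinsker's inequality gives
\[\E\norm{\sigma_{j_0+l}-\sigma_{j_0}}_1\le\sqrt{2\kappa/J}.\]

In the average that defines $\sigma_{j_0}$, replace the conditional state of each good register $i$ by $\rho_i^{\otimes k}$, and call the result $\sigma^*$. At least $N/2$ registers remain, so $\sigma^*$ is $(2\eps,\omega)$-contaminated.

Fix the indices of the first $j_0$ registers, and let $T$ be the transcript of their measurement. Before conditioning on $T$, the remaining good registers $X_i$ are in a product state. Subadditivity of entropy and data processing therefore give
\[\sum_iI(T:X_i)\le I\big(T:(X_i)_i\big)\le2j_0\kappa.\]
By Pinsker's inequality and Cauchy--Schwarz, $\E\norm{\sigma_{j_0}-\sigma^*}_1\le\sqrt{8Jn\kappa/N}$.

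Now couple run $r$, one batch at a time, with a run on independent copies of $\sigma^*$. The two differ with probability at most
\[\sum_{l<n}\E\norm{\sigma_{j_0+l}-\sigma^*}_1\le n\Big(\sqrt{2\kappa/J}+\sqrt{8Jn\kappa/N}\Big)\le\delta.\]
The run on $\sigma^*$ fails with probability at most $\delta$.
\end{proof}

\section{Sub-Gaussian Tails for Relaxed Tests}\label{app:tail}

A sample $H\sim\calN(0,\Sigma)$ can have operator norm of order $\sqrt{\log d}$, so a direct use of Hoeffding's inequality would make the error depend on $d$. We bound the tails of its outcomes on $\rho$ instead.

\begin{proof}[Proof of Lemma~\ref{lem:tail} for a perturbed source]
Let $Z_H=\tr(\rho\exp(H^2/4))\ge1$. By Fact~\ref{fact:gauss}(c),
\[\E Z_H\le\sum_{q\ge0}\frac{(2q-1)!!}{4^qq!}=\sqrt2.\]
Fix $H$, and let $y$ be the outcome of measuring it on $\rho$. Jensen's inequality gives $\E_y\exp(y^2/(4Z_H))\le Z_H^{1/Z_H}\le2$. So $y$ has sub-Gaussian norm at most $2\sqrt{Z_H}$. By the standard bound for sums of independent sub-Gaussian variables \cite[Section~2.6]{Ver18}, the average $b$ of $m$ independent centered copies of $y$ satisfies
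\[\Pr[b^2>u]\le2\exp\big(-uk/(CZ_H)\big).\]
By \eqref{eq:dom} and \eqref{eq:holdout}, the $b$-marginal of $\nu_-$ is dominated by the law of this average and has mass at most $\eps$. Hence
\[\int b^2d\nu_-\le\int_0^\infty\min\Big\{\eps,\,2\exp\big(-uk/(CZ_H)\big)\Big\}\,du\le CZ_H\frac{\eps\ln(1/\eps)}k.\]
Averaging over $H$ proves the lemma.
\end{proof}

\end{document}
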